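# What Does Congestion Cost a Learner? Distribution-Free Online Deferral to Queued Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that defers LLM answers to human experts must learn which queries deserve review, and its only labels come from reviews that wait in the queue it controls. Saketos et al. (2026) obtained near-optimal regret for one queue and finitely many confidence levels. We treat arbitrary i.i.d. queries, an arbitrary class $\Pi$ of deferral rules, and any finite monotone review system, with no model of the LLM's accuracy. Our algorithm, `SBD`, competes with the best policy that switches among the rules as congestion evolves. With $m$ experts and known service laws, its regret is $\widetilde O(\sqrt{mT(\log|\Pi|+m)})$, with a universal constant, plus a term that depends on the queueing system but not on the size of $\Pi$. For a single queue and rules of VC dimension $V$, the minimax regret is $\widetilde\Theta(\sqrt{VT})$, and sublinear regret is possible exactly when $V$ is finite. In particular, thresholds on a continuous confidence score are learnable at rate $\sqrt T$. This rate persists when review effort depends on the query in an unknown way. The main device is a rising subsidy for unexplored queries, which also serves as the importance weight of the labels it buys.

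## 1 Introduction

When an LLM works alongside human reviewers, each deferral corrects a possible error, lengthens a queue, and eventually produces a label. A good policy defers more selectively when the experts are busy. It must also be learned from labels that are both selected and delayed by its own decisions.

Saketos et al. (2026) formalized this problem for a single queue, with each query summarized by one of $K$ confidence levels. Their algorithm `KL-PBD` has regret $\widetilde O(\sqrt{KT})$ against the optimal queue-dependent policy. They left open continuous scores, query-dependent review effort, and the choice of the number of LLM generations. Behind these lies a general question. Offline learning to defer works with any class of rules and needs no model of the data. *Is the same true online and under congestion, and does the complexity of the queue multiply that of the rules?*

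There are two reasons to expect that it does. First, a system with state space $\mathcal S$ has up to $|\Pi|^{|\mathcal S|}$ stationary policies. Second, distribution-free bandit methods divide each observation by the probability of the action taken. Here that probability is zero when the buffer is full, and its long-run average depends on an unknown stationary law that may be approached very slowly. We show that neither obstacle affects the leading term of the regret.

We make four contributions.

(a) We introduce Subsidized Bellman Deferral (`SBD`). Its main loop uses no propensities and no mixing assumption, and it accesses $\Pi$ only through a classification oracle.

(b) We prove a distribution-free regret bound for every finite monotone review system (Theorem 1). When the service law of a job is determined by the action, the complexities of the rules and of the system enter additively.

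(c) We obtain $\widetilde O(\sqrt T)$ regret for continuous scores, several experts, level-dependent review times, unknown review effort revealed on admission, and extra generations bought to refine the confidence signal.

(d) We show that VC dimension characterizes learnability under congestion, and that an additive system-dependent term is necessary (Theorems 2 and 3).

## 2 Related work

**Learning to defer.** Madras et al. (2018) and Mozannar and Sontag (2020) learn general rejectors offline. Duy et al. (2026) study an online version without a queue. Under congestion, Lykouris and Weng (2024) compete with a fluid benchmark in a different cost model, using types or linear features. The closest work is Saketos et al. (2026). When the arrival distribution is unknown, as it is here, their $\sqrt{KT}$ term is multiplied by a factor of order $\bar B/\mu+1/c_{\rm hold}$, in the notation of Example 1. Theorem 1 removes this factor.

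**Contextual bandits.** Without a queue, regret $\widetilde O(\sqrt{mT\log|\Pi|})$ is classical (Auer et al., 2002) and attainable with a classification oracle (Dudík et al., 2011; Agarwal et al., 2014). We borrow from the latter papers the use of epochs and the principle that poor policies need only be estimated coarsely. Agrawal et al. (2016) add knapsack constraints, but their benchmark is a static mixture of rules. The idea of crediting a context for what past rules *would* have done on it is due to Xu and Zeevi (2020), who assume a correctly specified regression class. Our subsampling argument in Lemma 8 adapts that of Schapire et al. (1998), and our refitting step is a minimum-distance estimate (Yatracos, 1985).

**Learning in structured MDPs.** Weber et al. (2024) obtain an additive buffer term in admission control with finitely many classes and known rewards. Wan et al. (2024) and Pla et al. (2026) study MDPs with exogenous inputs and known reward functions. Charging the cost of replanning to a decreasing value function comes from real-time dynamic programming (Barto et al., 1995; Efroni et al., 2019).

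## 3 Problem formulation and optimal deferral

### 3.1 LLM–expert system model

At round $t=1,\dots,T$ the learner sees a query $X_t$ in a measurable space $\mathcal X$. The query may include the prompt, the LLM's answer and any confidence scores. The learner accepts the answer ($A_t=0$) or takes a review action $A_t$ from a finite set $\mathcal A$.

Action $a$ has an outcome $Z_t(a)$ in a finite set $\mathcal Z_a$. These sets are disjoint, with union $\mathcal Z$. Accepting has outcome $0$. We write $Z_t=Z_t(A_t)$. Outcome $z$ has a known gain $r(z)\in[-1,1]$ relative to accepting, and $r(0)=0$. Real-valued gains can be randomly rounded to $\pm1$. The draws $(X_t,(Z_t(a))_a)$ are i.i.d. from an **arbitrary unknown law** $\mathcal D$, with query marginal $\omega$.

The review system has an observed state $S_t$ in a finite partially ordered set $\mathcal S$. Its least element $o$ is the empty system, and $S_1=o$. State $s$ has a holding cost $c(s)\ge0$ and a set $\mathcal A(s)$ of feasible review actions. Given everything so far, $S_{t+1}\sim P_{Z_t}(S_t,\cdot)$, where the kernels $P_z$ are known. We write $P_zu(s)=\sum_{s'}P_z(s,s')u(s')$.

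**Assumption 1 (Monotone review system).**

1. We have $c(o)=0$ and $\mathcal A(o)=\mathcal A$. If $s\preceq s'$, then $c(s)\le c(s')$ and $\mathcal A(s')\subseteq\mathcal A(s)$.
2. Let $u$ be nonincreasing, let $s\preceq s'$, and let $z$ be $0$ or an outcome of an action feasible at $s'$. Then $P_zu(s')\le P_zu(s)\le P_0u(s)$.
3. Under $P_0$, the state $o$ is absorbing and is reached almost surely from every state. Whenever $S_t=o$, the outcomes $Z_1,\dots,Z_{t-1}$ have been revealed.

Let $D(s)$ be the expected sum of $1+c(S_t)$ under $P_0$, from $s$ until $o$ is reached. The *draining cost* is $H:=\max\{1,\max_sD(s)\}$.

A *rule* is a map $\pi:\mathcal X\to\mathcal A\cup\{0\}$. To *mask* a set of actions in a rule is to replace them by $0$. We fix a finite class $\Pi$ closed under masking; closing a class adds at most $|\mathcal A|\log2$ to $\log|\Pi|$. Let $\Pi(s)$ consist of the rules that use only actions feasible at $s$, and let
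$$m:=\max_x|\{\pi(x):\pi\in\Pi\}\setminus\{0\}|\ge1 .$$
A round with no arrival is a special query that every rule accepts.

### 3.2 Marginal costs and optimal gain

Let $\mathcal U_0$ be the set of nonincreasing $u:\mathcal S\to\mathbb R$ with $u(o)-u\le D$. A *potential class* is a closed convex set $\mathcal U\subseteq\mathcal U_0$ that contains $0$, is invariant under adding constants, and satisfies
$$u\in\mathcal U,\quad u'\text{ nonincreasing},\quad \min\{u,P_0u-c-1\}\le u'\le u\quad\Longrightarrow\quad u'\in\mathcal U. \tag{1}$$
The set $\mathcal U_0$ is always such a class. Fix one, and define the marginal cost of an outcome by $M_u(s,z):=P_0u(s)-P_zu(s)\ge0$. Put
$$\Delta:=\sup\{M_u(s,z)-M_u(s,z'):u\in\mathcal U,\ s\in\mathcal S,\ a\in\mathcal A(s),\ z,z'\in\mathcal Z_a\}.$$
Thus $\Delta$ measures how uncertain the congestion caused by a given action is. Always $\Delta\le H$, and **$\Delta=0$ whenever the kernel depends only on the action.**

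Appendix A verifies the following examples, in which $\bar c=1+\max_sc(s)$.

*Example 1 (the queue of Saketos et al.).* Here $S_{t+1}=(S_t+A_t-C_t)^+$, with buffer size $\bar B$, i.i.d. capacities $C_t$, $\mu=\mathbb P(C_t\ge1)>0$ and $c(s)=c_{\rm hold}s$. Deferring gains $c_e-c_{\rm exp}$ if the LLM is wrong and $-c_{\rm exp}$ otherwise, in units where $\max\{c_e,c_{\rm exp}\}=1$. Then $m=1$, $\Delta=0$ and $H\le\bar c\bar B/\mu$.

*Example 2 (several experts).* Each of $m$ experts has such a queue, with parameter $\mu_a$. Then $\Delta=0$ and $H\le\bar c\bar B\sum_a1/\mu_a$.

*Example 3 (level-dependent review times).* Queries are served in order of arrival. A review of a level-$j$ query finishes in each round with known probability $\mu_j$. Then $m=1$, $\Delta=0$ and $H\le\bar c\bar B/\min_j\mu_j$.

*Example 4 (unknown review effort).* The state is the pending workload, and deferral is allowed below $\bar B$. Outcome $z$ carries $\ell(z)\in\{0,\dots,\bar\ell\}$ units of work, and $S_{t+1}=(S_t+\ell(Z_t)-C_t)^+$. The work may depend in any unknown way on the query and on the LLM's correctness. Then $\Delta\le\bar c\bar\ell/\mu$ and $H\le\bar c(\bar B+\bar\ell)/\mu$. The case $\bar\ell=1$ covers actions of the form "pay for more generations, and defer if too few agree with the original answer."

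**Normalization.** In the algorithm and its analysis we divide $r$ and $c$ by $64$, leaving $H$, $\mathcal U$ and $\Delta$ unchanged. This preserves (1) and only rescales the regret.

Let $p_\pi(z):=\mathbb P(Z(\pi(X))=z)$ for $z\in\mathcal Z$. For a bonus $f:\Pi\to\mathbb R$, define
$$Q_u(s,\pi):=P_0u(s)-c(s)+\sum_{z\in\mathcal Z}p_\pi(z)\big(r(z)-M_u(s,z)\big),$$
$$\mathcal T^fu(s):=\max_{\pi\in\Pi(s)}\{Q_u(s,\pi)+f(\pi)\},\qquad G(f):=\min_{u\in\mathcal U}\max_s(\mathcal T^fu-u)(s).$$
The minimum exists because $\mathcal U$ is compact modulo constants. The objective is jointly convex in $(f,u)$, so $G$ is convex. It is also monotone and commutes with adding constants. We call $g^\star:=G(0)$ the optimal gain. Taking $u=0$ shows that $g^\star\le1/64$.

### 3.3 Learning problem and regret decomposition

The payoff of a run is $\sum_t(r(Z_t)-c(S_t))$ minus the expected holding cost of draining $S_{T+1}$. The *oracle* knows $\mathcal D$. Before each query it may choose any rule in $\Pi(S_t)$, as a function of the whole past. The regret $R_T$ is the best expected payoff of the oracle minus that of the learner. In Example 1 with $\mathcal X=[K]$ and all $2^K$ rules, this is the regret of Saketos et al.

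Let $\mathcal F_{t-1}$ contain $S_t$ and everything generated before round $t$, revealed or not. A *stretch* is a random interval $I\subseteq[T]$ with $\{t\in I\}\in\mathcal F_{t-1}$. Define
$$\mathcal R(I):=\mathbb E\sum_{t\in I}\big(g^\star-r(Z_t)+c(S_t)\big).$$

**Lemma 1 (Regret decomposition).** *Suppose that $\mathcal F_{t-1}$-measurable rules $\pi_t\in\Pi(S_t)$ are played on a stretch $I$. If $f$ is determined at the start of $I$ and $G(f)\le g^\star$, then*
$$\mathbb E\sum_{t\in I}f(\pi_t)\le\mathcal R(I)+H.$$
*Moreover, every learner satisfies $R_T\le\mathcal R([T])+2H$.*

## 4 The `SBD` algorithm and its regret

### 4.1 Subsidized Bellman deferral

In each epoch, every pair $(x,a)$ receives a budget $\lambda$, of which a fraction $\rho(x,a)$ remains. The planner is offered a subsidy $y\rho(x,a)$ for taking action $a$ on query $x$. When it plays a rule, the subsidy is debited from every pair that the rule covers, whichever query arrives. The observed label gets weight equal to its subsidy divided by $\lambda$.

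The rate $y$ starts small. It doubles whenever the subsidy can no longer raise the planner's gain appreciably. Queries that are cheap to review therefore yield many light labels, and expensive ones yield a few heavy labels. On every trajectory of the queue, the total weight assigned to $(x,a)$ is exactly $1-\rho(x,a)$. This identity replaces both propensities and mixing.

**Parameters.** Let $\Lambda:=1+\Delta$ and $d:=|\mathcal Z|+\log(8|\Pi|T^2)$. Let $\bar y$ be the power of two in $[2^{10}\Lambda,2^{11}\Lambda)$. For $k\ge1$, set
$$\varepsilon_k=2^{-k-2},\qquad J_k=\log_2\frac{\bar y}{\varepsilon_k},\qquad \lambda_k=\frac{4J_k\bar y^2d}{\varepsilon_k},$$
$$L_k=H\min\Big\{J_k|\mathcal S|,\frac{3m\bar y}{\varepsilon_k}\Big\},\qquad n_k=\Big\lceil\frac{m\lambda_k+L_k}{\varepsilon_k}\Big\rceil .$$
We drop the index $k$ within an epoch.

A *model* is a law $\widehat{\mathcal D}$ on the same space as $\mathcal D$, and hats mark quantities computed under it. For $\psi:\mathcal X\times\mathcal A\to[0,\infty)$ and a law $\nu$ on $\mathcal X$, define the bonus $\nu[\psi](\pi):=\mathbb E_{X\sim\nu}\psi(X,\pi(X))$. All such functions, including $\rho$, are taken to vanish at action $0$.

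An action $a\in\mathcal A(s)$ is *affordable* at $(u,s)$ if $M_u(s,z)\le\bar y+1$ for some $z\in\mathcal Z_a$. A rule is affordable if it uses only affordable actions. For $0\le\psi\le\bar y$, masking the unaffordable actions cannot decrease $Q_u+\omega[\psi]$ or $\widehat Q_u+\widehat\omega[\psi]$. Affordable maximizers therefore exist.

**Planning subroutine.** The *deficit* of $(u,f,g)$ is $\max_s(u+g-\widehat{\mathcal T}^fu)(s)$. The routine $\mathrm{Repair}(u,f,g)$ repeats the update
$$u\leftarrow\min\{u,\widehat{\mathcal T}^fu-g\}$$
while $u(o)=0$ and the deficit exceeds $\varepsilon$. It *succeeds* if it stops with $u(o)=0$, and *fails* otherwise.

**Algorithm 1: epoch $k$ of `SBD`, given a model $\widehat{\mathcal D}$ with query marginal $\widehat\omega$.**

1. **Plan.** Let $\widehat g$ be the largest multiple of $\varepsilon$ in $[0,1]$ for which $\mathrm{Repair}(0,0,\widehat g)$ succeeds, and let $\widehat u$ be its output. Set $\bar g=\widehat g+6\varepsilon$, $\rho=\rho^{(0)}\equiv1$ and $y_j=2^j\varepsilon$.

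2. **Explore.** For each stage $j=1,\dots,J$, set $u=0$ and repeat the following.
   - Set $f=\widehat\omega[y_j\rho]$. Call $\mathrm{Repair}(u,f,\bar g)$ if this is the first pass of the stage or if the deficit exceeds $2\varepsilon$. If the call fails, set $\rho^{(j)}=\rho$ and end the stage.
   - Play one round with an affordable rule $\pi_t$ attaining $\widehat{\mathcal T}^fu(S_t)$.
   - If $f(\pi_t)\ge\varepsilon$, call the round *paid*. In that case set $w_t=y_j\rho(X_t,A_t)/\lambda$, and then multiply $\rho(x,\pi_t(x))$ by $1-y_j/\lambda$ for every $x$.

3. **Exploit.** For $n_{k+1}$ rounds, play an affordable rule attaining $\widehat{\mathcal T}^0\widehat u(S_t)$. Let $\widehat\omega'$ be the empirical law of these queries.

4. **Drain.** Accept until the state is $o$.

5. **Refit.** Form
$$W_\pi(z)=\sum_{t\text{ paid}}w_t\mathbf 1\{\pi(X_t)=A_t,\ Z_t=z\},\qquad \beta=\frac12y_J\rho^{(J)}+\frac1{2J}\sum_{j=0}^{J-1}y_j\rho^{(j)} .$$
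The next model is any law with query marginal $\widehat\omega'$ such that
$$\|\widehat p'_\pi-W_\pi\|_1\le4\big(\widehat\omega'[\beta](\pi)+\varepsilon\big)/\bar y\qquad\text{for all }\pi\in\Pi. \tag{2}$$

**Initialization.** If $\Delta\le1/64$, set $n_0=0$ and $W=0$. Otherwise run $n_0=\lceil2^{16}\Delta^2md\rceil$ trials. A trial starts at $o$, takes each action in $\{\pi(X_t):\pi\in\Pi\}\setminus\{0\}$ with probability $1/m$, accepts with the remaining probability, and then drains. Form $W$ from the trials with weights $m/n_0$.

Next, accept $n_1$ queries. The first model is any law whose query marginal is their empirical law and which satisfies
$$\Delta\|\widehat p_\pi-W_\pi\|_1\le1/32\qquad\text{for all }\pi\in\Pi. \tag{3}$$
If (2) or (3) is infeasible, use any law with the prescribed marginal. The algorithm stops after round $T$.

### 4.2 Regret guarantees

**Theorem 1 (Regret of `SBD`).** *There is a universal constant $C$ such that, for every monotone review system, every class $\Pi$, every law $\mathcal D$ and every $T\ge2$,*
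$$R_T\le C\Big[\Lambda\sqrt{mdT\log T}+\min\big\{|\mathcal S|H\log^2T,\ \sqrt{\Lambda mHT}\big\}+H(1+\Delta^2md)\Big].$$
*In particular, if the kernel depends only on the action, then*
$$R_T\le C\sqrt{mdT\log T}+C\min\big\{|\mathcal S|H\log^2T,\ \sqrt{mHT}\big\}+CH .$$

In the second bound, the first term involves no buffer size, service rate or holding cost. The other terms do not involve $|\Pi|$, and are $O(\log^2T)$ for a fixed system. The second entry of the minimum keeps the bound polynomial in Examples 2 and 3, whose state spaces are exponentially large.

For infinite classes we assume the usual measurability conditions.

**Corollary 1 (VC classes).** *In Example 1, let $\Pi$ contain the rule that always accepts and have VC dimension $V\in[1,T]$. There is an algorithm such that, for every $\mathcal D$,*
$$R_T\le C\big(\sqrt{VT}\log T+\bar BH\log^2T\big).$$
*Suppose that $\mathcal X=\mathbb R^q$ and that the LLM's conditional accuracy is an unknown monotone function of an unknown linear form. Then this bound holds with $V=q+1$ against the unrestricted optimal policy.*

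Binning a continuous score into $K$ equally likely levels can cost order $T/K$, and balancing this against $\sqrt{KT}$ gives $T^{2/3}$. Corollary 1 gives $\sqrt T\log T$ with no smoothness assumption. Without monotonicity, the same rate holds against the best queue-dependent score threshold.

A *classification oracle* returns a maximizer of $\sum_i\psi_i(\pi(x_i))$ over $\Pi$, given points $x_i$ and real-valued scores $\psi_i$.

**Proposition 1 (Computation).** *`SBD` can be implemented, with the guarantee of Theorem 1, using a number of arithmetic operations, rule evaluations and oracle calls polynomial in $T$, $|\mathcal S|$, $H$ and $2^{|\mathcal Z|}$.*

The proofs are in Appendix B, which begins with a sketch.

## 5 Lower bounds

The first bound follows from the finite-level lower bound of Saketos et al. In Example 1, put $\tau=1-[c_{\rm exp}+(1-\mu)c_{\rm hold}/\mu]/c_e$.

**Theorem 2 (VC dimension characterizes learnability).** *In Example 1, assume that $\tau\in(0,1)$ and that $c_{\rm hold}>0$ or $\mu=1$. There is $c_0>0$, depending only on the queue and the costs, such that every class of VC dimension $V\le\infty$ and every algorithm satisfy*
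$$\sup_{\mathcal D}R_T\ge c_0\min\{T,\sqrt{VT}\}.$$

Together with Corollary 1, this gives minimax regret $\widetilde\Theta(\sqrt{VT})$ for each such queue and $V\le T$. Sublinear minimax regret is possible if and only if $V<\infty$.

With a single state, our model contains contextual bandits with $m$ arms and $N$ policies. Their minimax regret is $\Omega(\sqrt{mT\log N/\log m})$ for large $T$ (Agarwal et al., 2012). The leading term of Theorem 1 is thus also tight in $m$, up to logarithms, when $\log N\ge m$.

**Theorem 3 (An additive term is necessary).** *For every $H\ge1$ and $T\ge1$, there is a queue as in Example 1, with draining cost $H$ and $|\Pi|=2$, on which every algorithm has $\sup_{\mathcal D}R_T\ge\min\{H,T\}/7$.*

## 6 Conclusion

When service laws are known, learning to defer under congestion costs no more than a contextual bandit, up to logarithms and an additive term. This holds for every rule class and every data distribution.

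Several questions remain. We do not know whether the factor $|\mathcal S|$ in the additive term is needed, or whether our dependence on $\Delta$ is optimal. We assume known kernels and an observed state, so unknown review effort must become visible on admission. The case where it is seen only on completion is open. Finally, our constants are large, and we give no gap-dependent guarantee.

## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- S. Agrawal, N. Devanur, L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. COLT, 2016.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
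- A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. Artificial Intelligence, 1995.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- M. Dudík et al. Efficient optimal learning for contextual bandits. UAI, 2011.
- D. H. Duy et al. Online learning-to-defer with varying experts. arXiv:2605.12340, 2026.
- Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. NeurIPS, 2019.
- T. Lykouris, W. Weng. Learning to defer in congested systems. arXiv:2402.12237, 2024.
- D. Madras, T. Pitassi, R. Zemel. Predict responsibly: improving fairness and accuracy by learning to defer. NeurIPS, 2018.
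- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. ICML, 2020.
- C. Pla, H. Richard, M. Abeille, V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
- V. Saketos, W. Réveillard, A. Proutière, S. Dalleiger, M. Xiao. To defer or not to defer? Online learning with LLMs and congested experts. arXiv:2610.15128, 2026.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.
- J. Wan, S. Sinclair, D. Shah, M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
- L. Weber, A. Bušić, J. Zhu. Reinforcement learning and regret bounds for admission control. ICML, 2024.
- Y. Xu, A. Zeevi. Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. arXiv:2007.07876, 2020.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.

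## A Proofs for Section 3

### A.1 Regret decomposition

If $u$ and the played rule $\pi_t$ are $\mathcal F_{t-1}$-measurable, then
$$\mathbb E[r(Z_t)-c(S_t)+u(S_{t+1})\mid\mathcal F_{t-1}]=Q_u(S_t,\pi_t). \tag{4}$$

*Proof of Lemma 1.* Let $u\in\mathcal U$ attain $G(f)$. Then $f(\pi_t)\le g^\star+u(S_t)-Q_u(S_t,\pi_t)$. Sum over $I$ and apply (4). The terms in $u$ telescope to at most $H$, which proves the first claim. Applied to the oracle with $f=0$, it bounds the oracle's expected payoff by $Tg^\star+H$. The learner's terminal cost is at most $H$, which gives the second claim. ∎

### A.2 Potential classes and examples

To see that $\mathcal U_0$ satisfies (1), fix $s\ne o$, so that $D(s)=1+c(s)+P_0D(s)$. Both $u(s)$ and $P_0u(s)-c(s)-1$ are then at least $u(o)-D(s)$. Hence $u'(s)\ge u(o)-D(s)\ge u'(o)-D(s)$.

In Examples 1, 2 and 4, use the coordinatewise order. Coupling the capacities gives Assumption 1(2). A nonempty queue without arrivals decreases with probability at least $\mu$ (or $\mu_a$) per round, which gives the bounds on $H$.

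In Example 3, the state is the word of pending levels, ordered by the subsequence relation. Action $j$ appends the letter $j$. Rules map level-$j$ queries to $j$ or $0$, so $m=1$. Appending a letter preserves the order and enlarges the state. For service, let $s\preceq s'$ be nonempty. If their first letters agree, complete both reviews or neither. If they differ, $s$ is a subsequence of the tail of $s'$, so any coupling preserves the order. Each pending review takes at most $1/\min_j\mu_j$ rounds in expectation.

In Example 4, put $\kappa=\bar c/\mu$. Let $\mathcal U$ consist of the $u\in\mathcal U_0$ with $u(s)\ge u(s-1)-\kappa$ for all $s\ge1$. For such $u$,
$$P_0u(s)-c(s)-1\ge u(s-1)-(1-\mu)\kappa-\mu\kappa=u(s-1)-\kappa .$$
Any $u'$ as in (1) therefore has $u'(s)\ge u(s-1)-\kappa\ge u'(s-1)-\kappa$. So $\mathcal U$ is a potential class, and $\Delta\le\bar\ell\kappa$.

## B Proofs for Section 4

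### B.1 Proof sketch

We cannot afford to estimate every rule well. We maintain a weaker invariant: if twice the estimation error were paid as a bonus, the optimal gain would rise by at most $2\varepsilon$. Under this invariant, Lemma 1 absorbs the errors of the rules we play into half of our own regret.

Exploration then costs only the subsidies, at most $m\lambda$, and the movement of the potential. A stage ends with a certificate that the remaining subsidy $y_j\rho^{(j)}$ barely raises the optimal gain. The bias and variance of $W$ are controlled by a convex combination of these same subsidies, divided by $\bar y$. Since $G$ is convex and $\bar y$ is large, the invariant is restored with $\varepsilon/2$.

### B.2 Notation

A model is **$\varepsilon$-accurate** if there is a function $\eta:\Pi\to[0,\infty)$, not increased by masking, such that
$$|\widehat Q_u(s,\pi)-Q_u(s,\pi)|\le\eta(\pi)\quad\text{for all }u\in\mathcal U,\ s\in\mathcal S,\ \pi\text{ affordable at }(u,s), \tag{5}$$
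$$G(2\eta)\le g^\star+2\varepsilon. \tag{6}$$
Epoch $k$ is *accurate* if its model is $\varepsilon_k$-accurate. This event is determined when the epoch starts. Lemma 1 with $f=2(\eta-\varepsilon)$ shows that any stretch $I$ within an accurate epoch satisfies
$$\mathbb E\sum_{t\in I}(\eta(\pi_t)-\varepsilon)\le\tfrac12(\mathcal R(I)+H). \tag{7}$$

The query marginal $\widehat\omega_k$ of the $k$th model comes from $n_k$ draws. Let $\widetilde{\mathcal D}_k$ be the empirical law of those draws, *including their unobserved outcomes*, and let $\widetilde p_\pi$ be its outcome probabilities.

Within an epoch, write $b_j:=\omega[y_j\rho^{(j)}]$ and $b:=\omega[\beta]$. Thus $b$ is a convex combination of $b_0,\dots,b_J$. The sequence $n_k$ is increasing, and $J_k\ge13$ gives
$$n_k\ge32m\bar y^2d/\varepsilon_k^2. \tag{8}$$
The technical Lemmas 5–9 are proved in Section B.5.

### B.3 Worst-case regret of `SBD`

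**Lemma 2 (Accuracy).** *With probability at least $1-1/T$, every epoch that starts is accurate.*

*Proof.* Epoch $k$ can start only if $n_k\le T$, which holds for fewer than $T$ indices. The conclusions of Lemmas 8 and 9 therefore all hold with probability at least $1-1/T$. We work on this event.

Fix $k$ and a rule $\pi$ affordable at $(u,s)$. Put $\phi(z)=r(z)-M_u(s,z)$. On each $\mathcal Z_a$ used by $\pi$, the function $\phi$ has oscillation at most $\frac1{32}+\Delta$, and $|\phi|\le\bar y+2+\Delta\le2\bar y$. The $k$th model and $\widetilde{\mathcal D}_k$ have the same query marginal, so $\widehat p_\pi$ and $\widetilde p_\pi$ give the same mass to each $\mathcal Z_a$. With Lemma 8(i), this yields
$$|\widehat Q_u(s,\pi)-Q_u(s,\pi)|=|\langle\widehat p_\pi-p_\pi,\phi\rangle|\le\tfrac12\big(\tfrac1{32}+\Delta\big)\|\widehat p_\pi-\widetilde p_\pi\|_1+\tfrac12\varepsilon_k. \tag{9}$$

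*First epoch.* We have $\Delta\|\widetilde p_\pi-W_\pi\|_1\le1/64$. This is immediate if $\Delta\le1/64$, and follows from Lemmas 8(i) and 9(ii) otherwise. So (3) is feasible, and $\Delta\|\widehat p_\pi-\widetilde p_\pi\|_1\le1/16$. Also $\|\widehat p_\pi-\widetilde p_\pi\|_1\le2$. The right side of (9) is then at most $\frac1{32}+\frac1{32}+\frac1{16}=\varepsilon_1$, and we take $\eta\equiv\varepsilon_1$.

*Certificates.* Suppose that epoch $k$ is accurate and is completed. Stage $j$ ends with a failed call. By Lemmas 5 and 7(ii),
$$\widehat G(\widehat\omega[y_j\rho^{(j)}])\le\bar g\le g^\star+8\varepsilon.$$
Lemmas 8(ii) and 7(i) then give $G(b_j/2-\eta)\le g^\star+9\varepsilon$. By (6) and convexity, $G(\eta)\le g^\star+\varepsilon$. Averaging the two bonuses gives $G(b_j/4)\le g^\star+5\varepsilon$. This also holds for $j=0$, since $b_0\le\varepsilon$. Hence
$$G(b/4)\le g^\star+5\varepsilon. \tag{10}$$

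*Next model.* Let $\widetilde p$ now refer to $\widetilde{\mathcal D}_{k+1}$. By Lemmas 8(i), 9(i) and 8(ii),
$$\bar y\|\widetilde p_\pi-W_\pi\|_1\le2b(\pi)+\varepsilon\le4\widehat\omega'[\beta](\pi)+3\varepsilon. \tag{11}$$
So $\widetilde{\mathcal D}_{k+1}$ satisfies (2). By the triangle inequality and Lemma 8(ii), the chosen model has
$$\bar y\|\widehat p'_\pi-\widetilde p_\pi\|_1\le8(\widehat\omega'[\beta](\pi)+\varepsilon)\le16(b(\pi)+\varepsilon).$$
Apply (9) with index $k+1$ and use $\bar y\ge2^{10}\Lambda$. The new model satisfies (5) with
$$\eta':=(b+\varepsilon)/128+\varepsilon/4,$$
and masking does not increase $\eta'$. Finally, (10) and convexity give
$$G(2\eta')=G(b/64)+\tfrac{33}{64}\varepsilon\le g^\star+\big(\tfrac5{16}+\tfrac{33}{64}\big)\varepsilon\le g^\star+2\varepsilon_{k+1}.$$
This is (6) for epoch $k+1$. ∎

In the next two lemmas, the stretch is taken to be empty unless epoch $k$ starts and is accurate.

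**Lemma 3 (Exploration).** *The exploration rounds $I$ of epoch $k$ satisfy $\mathcal R(I)\le H+2(m\lambda_k+L_k)$.*

*Proof.* Let $u_t$ and $f_t$ be the potential and bonus used in round $t$. Their deficit is at most $2\varepsilon$, and $\bar g\ge g^\star+4\varepsilon$ by Lemma 7(ii). Hence
$$\widehat Q_{u_t}(S_t,\pi_t)+f_t(\pi_t)\ge u_t(S_t)+g^\star+2\varepsilon .$$
In an unpaid round, $f_t(\pi_t)<\varepsilon$. By (5),
$$g^\star+u_t(S_t)-Q_{u_t}(S_t,\pi_t)\le\eta(\pi_t)-\varepsilon+f_t(\pi_t)\mathbf 1\{t\text{ paid}\}.$$
Sum over $I$ and apply (4), (7) and Lemma 6. This gives $\mathcal R(I)\le\frac12(\mathcal R(I)+H)+m\lambda+L$. ∎

**Lemma 4 (Exploitation).** *The exploitation rounds $I$ of epoch $k$ satisfy $\mathcal R(I)\le3H+16\varepsilon_{k+1}\min\{n_{k+1},T\}$.*

*Proof.* The planning call succeeded, so $\widehat Q_{\widehat u}(S_t,\pi_t)\ge\widehat u(S_t)+\widehat g-\varepsilon$. By (5) and Lemma 7(ii),
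$$g^\star+\widehat u(S_t)-Q_{\widehat u}(S_t,\pi_t)\le(\eta(\pi_t)-\varepsilon)+4\varepsilon .$$
By (4) and (7), $\mathcal R(I)\le\frac12(\mathcal R(I)+H)+4\varepsilon\min\{n_{k+1},T\}+H$. ∎

*Proof of Theorem 1.* Any single round contributes at most $H$ to $\mathcal R$, and so does any drain. By Lemma 2, inaccurate epochs contribute at most $H$ in total. Initialization contributes at most $2Hn_0+\varepsilon_1\min\{n_1,T\}$.

We have $H\le L_k$ and $m\lambda_k+L_k\le\varepsilon_kn_k$. By Lemmas 3 and 4, an accurate epoch $k$ therefore contributes at most $7\varepsilon_kn_k+16\varepsilon_{k+1}\min\{n_{k+1},T\}$. It starts only if $n_k\le T$. Lemma 1 now gives
$$R_T\le3H+2Hn_0+23\sum_{k\ge1}\varepsilon_k\min\{n_k,T\},\qquad n_0=O(\Delta^2md).$$

The terms with $\varepsilon_k\le\Lambda/\sqrt T$ sum to at most $2\Lambda\sqrt T$. There are $O(\log T)$ other terms. Each of them has $J_k=O(\log T)$ and is at most
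$$2\min\{m\lambda_k,\varepsilon_kT\}+2\min\{L_k,\varepsilon_kT\}.$$
For every $x>0$, summing two geometric series gives $\sum_k\min\{x/\varepsilon_k,\varepsilon_kT\}\le4\sqrt{xT}$.

Taking $x=O(m\Lambda^2d\log T)$ bounds the sum of the first parts by $O(\Lambda\sqrt{mdT\log T})$. Taking $x=3m\bar yH$ bounds the sum of the second parts by $O(\sqrt{\Lambda mHT})$. Since $L_k\le HJ_k|\mathcal S|$, the second parts also sum to $O(|\mathcal S|H\log^2T)$. ∎

### B.4 VC classes and computation

*Proof of Corollary 1.* Accept the first $N=\lceil\sqrt{VT}\rceil$ queries. Let $\Pi_0\subseteq\Pi$ contain one representative of each pattern of decisions on them, including the rule that always accepts. By Sauer's lemma, $|\Pi_0|\le(N+1)^V$. Run `SBD` with $\Pi_0$ for the remaining rounds.

We use the following bound of Blumer et al. (1989). For a family of sets with growth function $\Gamma$ and $\zeta\ge8/N$, the probability that some set of mass above $\zeta$ misses $N$ i.i.d. points is at most $2\Gamma(2N)2^{-\zeta N/2}$. The sets $\{\pi\ne\pi'\}$ have $\Gamma(2N)\le(2N+1)^{2V}$. So with probability at least $1-1/T$, every rule differs from its representative on mass at most $\zeta=O(V\log T/N)$.

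Let $u$ attain the optimal gain $g_0^\star$ of $\Pi_0$. At a state where the queue is full or the marginal cost exceeds $1$, no rule has a larger $Q_u$ than always accepting. At any other state, a rule and its representative have values of $Q_u$ within $2\zeta$. Hence $g^\star\le g_0^\star+2\zeta$, where $g^\star$ is defined with a supremum over $\Pi$.

The proof of Theorem 1 bounds $\mathcal R$ relative to $g_0^\star$, with $d=O(V\log T)$. The first $N$ rounds, the approximation and the failure event add at most $N+2\zeta T+1=O(\sqrt{VT}\log T)$.

For the last claim, let $h(x)$ be the conditional accuracy. The next state depends on the query only through the action. By backward induction, an optimal unrestricted policy therefore defers exactly when $h(X_t)$ is below a threshold depending on $(t,S_t)$. Each such set is an open or closed halfspace, or is trivial. These sets form a class of VC dimension $q+1$. ∎

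*Proof of Proposition 1.* Every epoch that starts has $\bar y/\varepsilon\le\sqrt T$, by (8). The function $\rho$ is evaluated from the list of paid rules. Both $\widehat Q_u(s,\cdot)$ and $\widehat\omega[y_j\rho]$ are sums over at most $T$ points. A Bellman update thus takes one oracle call per state: give infeasible and unaffordable actions the score of accepting, and mask them afterwards. Lemma 5 bounds the number of updates per call of Repair, and an epoch makes at most $T+J+1/\varepsilon+1$ calls. The actions available in an initialization trial are found with $|\mathcal A|$ oracle calls.

In (2), the unknowns are the conditional laws of each $Z(a)$ at the sample points. The largest violation over $\pi$ is a convex function of them, with polynomially bounded Lipschitz constant. Its value and a subgradient require one oracle call per sign vector in $\{\pm1\}^{\mathcal Z}$.

On the event used in Lemma 2, (11) provides a feasible point with slack $\varepsilon/\bar y\ge T^{-1/2}$. Projected subgradient descent then finds a feasible point in polynomially many steps. We stop it after that many steps in any case. The same argument applies to (3), which has slack $1/64$. ∎

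### B.5 Technical lemmas

**Lemma 5 (Repair).** *Fix $g\in[0,1]$. Starting from $u=0$, make successive calls of Repair with target $g$ and bonuses $f_1\ge f_2\ge\dots\ge0$, until one fails. All iterates lie in $\mathcal U$, and each call makes at most $|\mathcal S|H/\varepsilon+1$ updates. If the call with bonus $f$ fails, then $\widehat G(f)\le g$.*

*Proof.* Let $\Psi_fu=\min\{u,\widehat{\mathcal T}^fu-g\}$. By Assumption 1, $\Psi_f$ preserves nonincreasing functions. Accepting is always feasible, so $\Psi_fu\ge\min\{u,P_0u-c-1\}$. By (1), $\Psi_f$ maps $\mathcal U$ into itself. While $u(o)=0$ we have $-H\le u\le0$, and each update lowers some coordinate by more than $\varepsilon$. This bounds the number of updates.

Now let the call with bonus $f$ fail. Apply Brouwer's theorem to $v\mapsto\Psi_fv-\Psi_fv(o)$ on the compact convex set $\{v\in\mathcal U:v(o)=0\}$. It gives $v$ in this set and $\theta\ge0$ with $\Psi_fv=v-\theta$.

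Suppose that $\theta=0$. Then $u\ge v$ implies $\Psi_{f_i}u\ge\Psi_fv=v$ for every $f_i\ge f$. Since $0\ge v$, every iterate is at least $v$, and hence has $u(o)=0$. This contradicts failure. So $\theta>0$, which forces $\widehat{\mathcal T}^fv=v+g-\theta$. Therefore $\widehat G(f)\le g$. ∎

**Lemma 6 (Budget and movement).** *On every sample path, the exploration rounds of an epoch satisfy*
$$\sum_{t\text{ paid}}f_t(\pi_t)\le m\lambda,\qquad\sum_t\big(u_t(S_{t+1})-u_t(S_t)\big)\le L.$$
*In particular, at most $m\lambda/\varepsilon$ rounds are paid.*

*Proof.* Let $\Phi=\mathbb E_{X\sim\widehat\omega}\sum_{a\in\mathcal A}(1-\rho(X,a))$. It is nondecreasing and lies in $[0,m]$, because at most $m$ actions are ever debited at each query. A paid round raises $\Phi$ by exactly $f_t(\pi_t)/\lambda$. This proves the first bound.

Let a stage occupy rounds $t_1,\dots,t_2$. Its part of the second sum equals
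$$u_{t_2}(S_{t_2+1})-u_{t_1}(S_{t_1})+\sum_{t=t_1+1}^{t_2}(u_{t-1}-u_t)(S_t).$$
Within the stage, the potentials decrease, lie in $[-H,0]$ and vanish at $o$. So this expression is at most $H|\mathcal S|$. It is also at most $H$ times the number of calls of Repair in the stage.

Between consecutive calls, $u$ is fixed and the deficit grows by more than $\varepsilon$. The bonus of some rule must then fall by more than $\varepsilon$, so $\Phi$ grows by more than $\varepsilon/y_j$. Stage $j$ therefore has at most $1+my_j/\varepsilon$ calls. These counts sum to at most $J+2m\bar y/\varepsilon\le3m\bar y/\varepsilon$. ∎

**Lemma 7 (Model comparison).** *For every model, $\widehat g$ exists and $\bar g\le1$. If the model is $\varepsilon$-accurate, then:*

*(i) whenever $0\le\psi\le\bar y$ and $\omega[\psi]\le2\widehat\omega[\psi]+x$ for a constant $x$, we have $G(\omega[\psi]/2-\eta)\le\widehat G(\widehat\omega[\psi])+x/2$;*

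*(ii) $|\widehat g-g^\star|\le2\varepsilon$.*

*Proof.* Since $\widehat{\mathcal T}^0u(o)\ge u(o)$, Repair succeeds with target $0$, so $\widehat g$ exists. We have $\widehat{\mathcal T}^0\widehat u\ge\widehat u+\widehat g-\varepsilon$. For any $v$, at a state maximizing $\widehat u-v$ we have $\widehat{\mathcal T}^0v-v\ge\widehat{\mathcal T}^0\widehat u-\widehat u$. Hence $\widehat g-\varepsilon\le\widehat G(0)\le1/64$, and $\bar g\le\frac1{64}+7\varepsilon\le1$. By maximality of $\widehat g$, Repair fails with target $\widehat g+\varepsilon$. Lemma 5 then gives $|\widehat g-\widehat G(0)|\le\varepsilon$.

(i) Fix $u\in\mathcal U$, a state $s$ and $\pi\in\Pi(s)$. Let $\pi'$ be $\pi$ with its unaffordable actions masked. Masking does not decrease $Q_u+\omega[\psi]/2$ and does not increase $\eta$. By (5) applied to $\pi'$,
$$Q_u(s,\pi)+\tfrac12\omega[\psi](\pi)-\eta(\pi)\le\widehat Q_u(s,\pi')+\widehat\omega[\psi](\pi')+x/2 .$$
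Subtract $u(s)$, maximize over $\pi$ and $s$, and minimize over $u$.

(ii) The maximum defining $\widehat{\mathcal T}^0u$ is attained at an affordable rule, so $\widehat G(0)\le G(\eta)\le g^\star+\varepsilon$. Part (i) with $\psi=0$ and convexity give $\widehat G(0)\ge G(-\eta)\ge2g^\star-G(\eta)\ge g^\star-\varepsilon$. ∎

**Lemma 8 (Unlabeled samples).** *For each $k$, outside an event of probability $3/(8T^2)$, the following hold whenever the objects involved are formed.*

*(i) The law $\widetilde{\mathcal D}_k$ satisfies $\|\widetilde p_\pi-p_\pi\|_1\le\varepsilon_k/(4\bar y)$ for all $\pi$.*

*(ii) Let $\psi$ be a convex combination of the functions $y_j\rho^{(j)}$ of an epoch $l\in\{k-1,k\}$. Then each of $\omega[\psi]$ and $\widehat\omega_k[\psi]$ is at most twice the other plus $\varepsilon_l$.*

*Proof.* The sample consists of $n=n_k$ consecutive draws after a stopping time. Extending the draws past $T$ if necessary, it is i.i.d.

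(i) Apply Hoeffding's inequality for each rule and each sign vector in $\{\pm1\}^{\mathcal Z}$. All the norms are at most $\sqrt{2d/n}$, except with probability $2^{|\mathcal Z|}|\Pi|e^{-d}\le1/(8T^2)$. Now use (8).

(ii) For $\pi\in\Pi$ and $F\subseteq\Pi$, let
$$E_{\pi,F}=\{x:\pi(x)\ne0\text{ and }\pi'(x)\ne\pi(x)\text{ for all }\pi'\in F\}.$$
By the Chernoff and Bernstein bounds, each of $\omega(E_{\pi,F})$ and $\widehat\omega_k(E_{\pi,F})$ is at most twice the other plus $2(|F|+1)d/n$, except with probability $2e^{-(|F|+1)d}$. These probabilities sum to at most $2\sum_{i\ge1}(|\Pi|e^{-d})^i\le1/(4T^2)$.

Fix a sample path on which all these inequalities hold, and use the parameters of epoch $l$. Build an auxiliary random set $F$ as follows. Independently for each paid round $t$ of each stage $i\le j$, include $\pi_t$ with probability $y_i/\lambda$. The multiplicative update of $\rho$ gives the exact identity
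$$\rho^{(j)}(x,\pi(x))=\mathbb P_F(x\in E_{\pi,F}).$$
By Lemma 6, $\mathbb E_F|F|\le m\bar y/\varepsilon_l$. Average the inequalities over $F$ and multiply by $y_j\le\bar y$. The additive term is at most $4m\bar y^2d/(\varepsilon_ln)$. This is at most $\varepsilon_l$, by (8) and $n\ge n_l$. Convex combinations preserve the inequalities. ∎

**Lemma 9 (Weighted outcomes).** *Each of the following fails with probability at most $1/(8T^2)$.*

*(i) If a given epoch completes its exploration, then $\|W_\pi-p_\pi\|_1\le(2b(\pi)+\varepsilon/2)/\bar y$ for all $\pi$.*

*(ii) If $\Delta>1/64$ and the initialization trials are completed, then their estimate satisfies $\|W_\pi-p_\pi\|_1\le1/(128\Delta)$ for all $\pi$.*

*Proof.* We use Freedman's inequality in the form of Beygelzimer et al. (2011, Theorem 1). Let $(\xi_t)$ be adapted with $|\xi_t|\le R$, and fix $0<\theta\le1/(2R)$. With probability at least $1-e^{-d}$,
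$$\sum_{t\le T}\xi_t\le\sum_{t\le T}\mathbb E[\xi_t\mid\mathcal F_{t-1}]+\theta\sum_{t\le T}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]+d/\theta .$$
We apply it for each $\pi$ and each $\sigma\in\{\pm1\}^{\mathcal Z}$, with $\sigma(0)=0$, and take a union bound.

(i) Let $\delta_t$ be the decrease of the function $\rho$ in round $t$, taken to be zero outside the paid rounds of this epoch. It is $\mathcal F_{t-1}$-measurable, and it vanishes at $(x,a)$ unless $a=\pi_t(x)$. Therefore
$$\langle W_\pi,\sigma\rangle=\sum_t\xi_t,\qquad \xi_t:=\delta_t(X_t,\pi(X_t))\,\sigma\big(Z_t(\pi(X_t))\big),$$
and $|\xi_t|\le\bar y/\lambda$.

The conditional mean of $\xi_t$ is a fixed linear functional of $\delta_t$. When exploration is completed, $\sum_t\delta_t=1-\rho^{(J)}$. Since $y_J=\bar y$,
$$\sum_t\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le\langle p_\pi,\sigma\rangle+b_J(\pi)/\bar y .$$
In stage $j$ we have $\delta_t\le y_j/\lambda=2y_{j-1}/\lambda$, and the $\delta_t$ sum to at most $\rho^{(j-1)}$. Hence
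$$\sum_t\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le\frac2\lambda\sum_{j=0}^{J-1}b_j(\pi).$$
With $\theta=\lambda/(2J\bar y)$, we obtain
$$\bar y\,\langle W_\pi-p_\pi,\sigma\rangle\le b_J(\pi)+\frac1J\sum_{j=0}^{J-1}b_j(\pi)+\frac\varepsilon2=2b(\pi)+\frac\varepsilon2 .$$
Maximize over $\sigma$.

(ii) In the first round of each trial, let $\xi_t=(m/n_0)\mathbf 1\{\pi(X_t)=A_t\}\sigma(Z_t)$, and let $\xi_t=0$ in all other rounds. The conditional means sum to $\langle p_\pi,\sigma\rangle$, and the conditional second moments sum to at most $m/n_0$. Take $\theta=n_0/(256\Delta m)\le n_0/(2m)$. The deviation is at most $1/(256\Delta)+256\Delta md/n_0\le1/(128\Delta)$. ∎

## C Proofs for Section 5

This appendix uses the original units.

*Proof of Theorem 2.* Saketos et al. (2026, Theorem 4) prove the following for Example 1 with $K$ levels of probabilities $\omega_j$ and $\tau\in(0,1)$. For every algorithm there are conditional accuracies under which its regret against the optimal policy is at least
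$$\frac1{256}\sum_{j=1}^K\min\Big\{\mu^3c_e\min\{\tau,1-\tau\}\min\{\omega_jT,\sqrt{\omega_jT}\},\ \mu^2c_{\rm hold}\,\omega_jT\Big\}.$$
The last entry of the outer minimum may be omitted when $\mu=1$.

Let $K=\min\{V,T\}$, and let $\omega$ be uniform on $K$ points shattered by $\Pi$. Every deferral pattern on these points is realized in $\Pi$, so our oracle is their optimal policy. Since $\omega_jT\ge\sqrt{\omega_jT}$, the displayed sum is at least $c_0\sqrt{KT}$. ∎

*Proof of Theorem 3.* Take a single query type, the two constant rules, $c_e=1$, $c_{\rm exp}=1/2$, $c_{\rm hold}=0$ and $\bar B=T$. Let $C_t=T$ with probability $1/H$, and $C_t=0$ otherwise. Labels are revealed on service. The draining cost is $H$, and the buffer never blocks a deferral.

Consider the two laws under which the LLM is always right and always wrong. Their optimal actions are opposite, and each mistake costs $1/2$. Until the first round with $C_t>0$ has ended, the observations have the same distribution under both laws. The average of the two regrets is therefore at least
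$$\frac14\sum_{t=1}^T\Big(1-\frac1H\Big)^{t-1}\ge\frac H4\big(1-e^{-T/H}\big)\ge\frac{\min\{H,T\}}7 .$$
∎
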